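\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Linear cost preconditioners for the mixed Hodge Laplacian]{Linear cost preconditioners for the mixed Hodge Laplacian with arbitrary coefficient jumps on a fixed partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boon, Kraus, Luber and Lymbery showed that two exactly inverted Riesz maps precondition the mixed Hodge Laplacian on an exact complex, uniformly in one constant parameter. We strengthen this result for the finite element de Rham complex, in every dimension $n\ge2$ and every form degree. The coefficients are constant on the cells of a shape regular simplicial partition and otherwise arbitrary, and further weights may be placed on its faces of any dimension. The mesh is shape regular and refines all cells quasi-uniformly by a common factor $m$.

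We construct a block diagonal preconditioner whose condition number, taken modulo harmonic forms, is bounded in terms of $n$, the polynomial degree and the mesh regularity alone. On a mesh with $N$ elements, its set-up and application take $O(N)$ arithmetic operations, plus the direct solution of two coarse problems with $O(\log^n m)$ unknowns per cell. For a fixed partition the total cost is therefore linear. The proof rests on a splitting of an auxiliary complex into small subcomplexes that is stable on each face of the partition separately.
\end{abstract}

\keywords{Preconditioning, Hodge Laplacian, discontinuous coefficients, Hilbert complex, auxiliary space, prewavelets}
\subjclass[2020]{65N22, 65F08, 65N30, 65N55, 58A14}

\maketitle

\section{Introduction}
\label{sec:intro}

Saddle point problems are commonly preconditioned with the Riesz maps of suitably weighted norms \cite{MW}. Such a method is efficient if the condition number stays bounded as the parameters vary and if the Riesz maps are cheap to invert. Both requirements are delicate in heterogeneous media, where permeabilities or conductivities jump by orders of magnitude between materials that meet along edges and at corners.

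A model for these problems is the weighted Hodge Laplace equation
\begin{equation}
(d\,\alpha^{-1}d^*+d^*d)u=f
\end{equation}
for a $k$-form $u$, which includes Darcy flow and the vector Laplacian. Using the fitted norms of \cite{HKLP}, Boon, Kraus, Luber and Lymbery \cite[Thm.~4.4]{BKLL} proved that
\begin{equation}\label{eq:source}
\mathcal P=\begin{bmatrix}(1+\alpha)^{-1}I+d^*d&\\&\alpha I+(1+\alpha)d^*d\end{bmatrix}^{-1}
\end{equation}
preconditions its mixed formulation uniformly in the constant $\alpha>0$. Their complex is exact, their bound depends on its Poincar\'e constants, and they invert the two blocks by direct solvers. Brubeck, Farrell, Kirby and Parker \cite[App.~C]{BFKP} analyze closely related augmented Lagrangian preconditioners on closed Hilbert complexes. For variable coefficients, these results leave the main difficulty inside the blocks, each of which is a Riesz map with two independent discontinuous coefficients.

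With constant coefficients, such Riesz maps are handled by multigrid \cite{Hiptmair,AFW00} or auxiliary space methods \cite{HX,GNV}. With jumps, standard multilevel methods for scalar problems are optimal under a quasi-monotonicity condition \cite{DSW}, but not in general \cite{Oswald}. For $H(\curl)$ in three dimensions, the bounds known to us contain logarithmic factors or restrict the arrangement of the coefficients \cite{XZ,DW,Hu}. Graph algorithms reach nearly linear cost for scalar problems \cite{BHV} and for $1$-Laplacians of convex complexes in $\mathbb R^3$ \cite{Cohen}. They reach subquadratic cost for certain other three-dimensional complexes with weights of order one \cite{DZ}.

In this work, we treat all dimensions $n\ge2$, all form degrees and all arrangements of the coefficients on a simplicial partition. Each of the three inner products in the problem carries its own piecewise constant coefficient, and may include terms on interfaces, edges and other faces. Our preconditioner has a condition number that is independent of these coefficients, the mesh size, the number of cells, the Poincar\'e constants and the topology of the domain. Its cost is linear up to two coarse solves, which are of polylogarithmic size when the partition is fixed. For constant $\alpha$ and the corresponding choice of a scalar parameter, it is spectrally equivalent to \eqref{eq:source}. The precise statement is Theorem~\ref{thm:main}. We require the mesh to resolve the partition and to refine its cells quasi-uniformly by a common factor. The polynomial degree is fixed, and operations are counted in exact arithmetic.

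The new ingredient is a decomposition that does not depend on the coefficients. We cut the cells into cubes and split a tensor product complex on these cubes into a direct sum of small \emph{subcomplexes}. The splitting is $L^2$-stable on each face of the partition separately, so it is stable for all weights at once. It is obtained by keeping together the few wavelets, two per level, that do not vanish at the ends of an interval.

The tools behind this construction are known. We use the prewavelets of Chui and Quak \cite{CQ}, whose tensor products were employed for robust preconditioning by Griebel and Oswald \cite{GO}, and the cubical subdivision of a simplicial complex \cite{BP}. The passage to the given mesh follows the auxiliary space method \cite{Xu,HX} with Hiptmair's smoother \cite{Hiptmair}. Related ideas are the one-dimensional bases adapted to $d$ in \cite{BF} and the boundary concentrated spaces of \cite{KM}.

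Section~\ref{sec:complex} states the problem and the assumptions, and Section~\ref{sec:framework} collects the abstract preconditioning results that we need. The preconditioner is constructed and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:examples} compares it with \eqref{eq:source} in two examples, and Section~\ref{sec:conclusion} concludes.

\section{Hilbert complexes and the weighted Hodge Laplace problem}
\label{sec:complex}

Let $(V^\bullet,d)$ be a complex of finite-dimensional spaces with inner products $(\cdot,\cdot)_j$, norms $\|\cdot\|_j$ and adjoint $d^*$. All coefficients are included in the inner products. The mixed Hodge Laplace problem asks for $(u,p)\in V^k\times V^{k-1}$ such that
\begin{subequations}\label{eq:problem}
\begin{align}
(du,dv)_{k+1}+(dp,v)_k&=\langle f,v\rangle,&\forall v&\in V^k,\\
(u,dq)_k-(p,q)_{k-1}&=-\langle g,q\rangle,&\forall q&\in V^{k-1}.
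\end{align}
\end{subequations}
Let $\mathcal A$ be its symmetric matrix, and let $\Delta=dd^*+d^*d$ on $V^k$. We exclude the trivial cases $V^{k-1}=\{0\}$ and $\Delta=0$. The complex need not be exact, and $\Ker\mathcal A=\Ker\Delta\times\{0\}$. For a symmetric positive definite (SPD) matrix $\mathcal B$, we denote by $\kappa(\mathcal B\mathcal A)$ the ratio of the largest to the smallest modulus of a nonzero eigenvalue of $\mathcal B\mathcal A$. This number controls MINRES for every right-hand side for which \eqref{eq:problem} is solvable.

The weighted Poincar\'e constant $c_j$ is the smallest number such that every $u\in V^j$ admits a $y\in V^j$ with $dy=du$ and $\|y\|_j^2\le c_j\|du\|_{j+1}^2$. By the Hodge decomposition, the smallest positive eigenvalue $\lambda$ of $\Delta$ satisfies
\begin{equation}\label{eq:lambda}
\lambda^{-1}=\max\{c_{k-1},c_k\}.
\end{equation}

We now specify the complex of interest. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded polyhedral domain, and let $1\le k\le n$. Let $\mathcal K$ be a conforming simplicial partition of $\Omega$ with $N_H$ cells. The letter $K$ denotes a cell and $F$ a closed face of any dimension, cells included. We set $H_F=\operatorname{diam}F$, with $H_F=1$ for vertices.

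\begin{assumption}\label{ass:mesh}
The mesh $\mathcal T$ is a conforming simplicial refinement of $\mathcal K$. In both $\mathcal K$ and $\mathcal T$, the ratio of diameter to inradius of each $n$-simplex is at most $\sigma$. There is an $m=2^L$, $L\ge1$, such that each element of $\mathcal T$ in a cell $K$ has diameter between $H_K/(\sigma m)$ and $\sigma H_K/m$.
\end{assumption}

The partition may be graded, and no hierarchy of meshes between $\mathcal K$ and $\mathcal T$ is needed. We take $V^j=\mathcal P_r^-\Lambda^j(\mathcal T)$, $r\ge1$, with the basis $\{\phi_i\}$ dual to the usual moments \cite{AFW06}. The case $r=1$ gives the Whitney forms. Zero traces may be imposed, in all degrees, on any union $\Gamma$ of boundary faces of $\mathcal K$. The symbols $\lesssim$, $\eqsim$ and $O(\cdot)$ hide constants that depend only on $n$, $r$ and $\sigma$. Thus $\mathcal T$ has $N\eqsim N_Hm^n$ elements, and each vertex of $\mathcal K$ belongs to $O(1)$ cells.

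The inner products are
\begin{equation}\label{eq:inner}
(u,v)_j=\sum_F a_F^j\,(u,v)_{L^2(F)},\qquad a_F^j\ge0,\quad a_K^j>0,
\end{equation}
where forms are replaced by their traces on $F$, and integration over a vertex means evaluation. The numbers $a_F^j$ are otherwise arbitrary. Weights on lower-dimensional faces describe, for instance, thin layers and wires. The problem of \cite{BKLL} has $a_K^{k-1}=\alpha$, $a_K^k=a_K^{k+1}=1$ and no other weights.

It is convenient to measure lengths on $F$ in its barycentric coordinates, so that all elements of $\mathcal T$ have diameter $\eqsim m^{-1}$. Let $|u|_F$ be the $L^2$ norm of the trace of $u$ in this metric. Then
\begin{equation}\label{eq:omega}
\|u\|_j^2\eqsim\sum_F\omega_F^j|u|_F^2,\qquad \omega_F^j:=a_F^jH_F^{\dim F-2j}.
\end{equation}
The following estimates are standard. They follow by scaling from a reference simplex and summing over the simplices of $\mathcal T$ in $F$.

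\begin{lemma}[Local estimates]\label{lem:local}
For $u=\sum_iu_i\phi_i\in V^j$ and $F\subset K$,
\begin{align*}
|u|_F^2&\eqsim\sum_iu_i^2|\phi_i|_F^2,& |du|_F^2&\lesssim\sum_iu_i^2|d\phi_i|_F^2,\\
|du|_F&\lesssim m|u|_F,& |u|_F^2&\lesssim m^{n-\dim F}|u|_K^2 .
\end{align*}
The Whitney form $\varphi_T$ of a $j$-simplex $T$ of $\mathcal T$ satisfies $|\varphi_T|_F^2\eqsim m^{2j-\dim F}$ if $T\subset F$, and has zero trace on $F$ otherwise.
\end{lemma}

\section{The framework of norm-equivalent preconditioning}
\label{sec:framework}

\subsection{Shifted Riesz maps}

For a shift $\tau>0$, we define
\begin{equation}\label{eq:riesz}
\langle A_ju,v\rangle:=\tau(u,v)_j+(du,dv)_{j+1},\qquad
\mathcal P_\tau:=\begin{bmatrix}A_k^{-1}&\\&\tau A_{k-1}^{-1}\end{bmatrix}.
\end{equation}
For the problem of \cite{BKLL} and $\tau=(1+\alpha)^{-1}$, this is \eqref{eq:source}. The next lemma holds on every finite-dimensional Hilbert complex. It is the usual spectral calculation for augmented preconditioners, cf.\ \cite{GS} and \cite[App.~C]{BFKP}, and we do not claim it as new.

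\begin{lemma}\label{lem:spectrum}
The eigenvalues of $\mathcal P_\tau\mathcal A$ are $-1$ and the numbers $\mu/(\mu+\tau)$, where $\mu$ runs through the eigenvalues of $\Delta$. Hence $\kappa(\mathcal P_\tau\mathcal A)=1+\tau/\lambda$. If $\mathcal B$ is symmetric and $C_1\mathcal P_\tau\le\mathcal B\le C_2\mathcal P_\tau$ with $C_1>0$, then
\begin{equation}\label{eq:inexact}
\kappa(\mathcal B\mathcal A)\le (C_2/C_1)(1+\tau/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
We use the singular value decomposition of $d:V^{k-1}\to V^k$. Let $dq=sv$ and $d^*v=sq$, with $s>0$ and unit vectors $q,v$. Since $dv=0$, the operator $\mathcal P_\tau\mathcal A$ acts on the span of $(v,0)$ and $(0,q)$ as
\[
\begin{bmatrix}\tau&0\\0&1+s^2/\tau\end{bmatrix}^{-1}\begin{bmatrix}0&s\\s&-1\end{bmatrix}.
\]
The eigenvalues of this matrix are $-1$ and $s^2/(s^2+\tau)$, and $\Delta v=s^2v$. On $\{0\}\times\Ker d$, the operator is $-I$. On $\Ker d^*\times\{0\}$, it is $(\tau I+\Delta)^{-1}\Delta$. These subspaces span $V^k\times V^{k-1}$, which proves the first two claims.

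Finally, $\mathcal B^{1/2}\mathcal A\mathcal B^{1/2}$ is congruent to $\mathcal P_\tau^{1/2}\mathcal A\mathcal P_\tau^{1/2}$. By Ostrowski's theorem \cite[Thm.~4.5.9]{HJ}, their ordered eigenvalues differ by factors in $[C_1,C_2]$.
\end{proof}

\subsection{Auxiliary spaces}

We approximate $A_j^{-1}$ by additive operators, which are analyzed through the following well-known identity; see \cite{Xu,HX}.

\begin{lemma}\label{lem:additive}
Let $E_i:Y_i\to V$ be finitely many linear maps between finite-dimensional spaces whose ranges span $V$, and let $D_i$ be SPD on $Y_i$. Then $B=\sum_iE_iD_i^{-1}E_i^T$ is SPD and
\[
\langle B^{-1}u,u\rangle=\min\Big\{\sum_i\langle D_iy_i,y_i\rangle:\ \sum_iE_iy_i=u\Big\}.
\]
\end{lemma}

\section{Analysis of the Hodge Laplace problem using a splitting of the complex}
\label{sec:analysis}

By Lemma~\ref{lem:spectrum}, we need cheap approximations of $A_j^{-1}$ that are uniform in all weights and in $\tau$, and a computable shift $\tau\lesssim\lambda$. We prove the underlying estimates for the unweighted norms $|\cdot|_F$, one face at a time, and introduce the weights only afterwards.

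\subsection{A splitting on the interval}

Let $U_\ell$ be the space of continuous piecewise linear functions on the uniform grid of $[0,1]$ with $2^\ell$ intervals, and let $P_\ell$ be the $L^2$ projection onto it. We use the classical multilevel norm equivalence \cite{BY}
\begin{equation}\label{eq:BY}
\|u\|_{H^1}^2\eqsim\|P_1u\|_{L^2}^2+\sum_{\ell=2}^L4^\ell\|(P_\ell-P_{\ell-1})u\|_{L^2}^2,\qquad\forall u\in U_L,
\end{equation}
whose constants do not depend on $L$. Let $X=U_L\oplus dU_L$ be the de Rham complex on the finest grid. It carries the $L^2$ norm, in which $0$-forms and $1$-forms are orthogonal.

\begin{lemma}\label{lem:interval}
There are a space $U_*$ of dimension $2L+1$ with $U_1\subset U_*\subset U_L$, and functions $\psi_i\in U_L$, $i\in I$, with $|I|\le m$ and $\psi_i(0)=\psi_i(1)=0$, such that the following holds. The complex $X$ is the direct sum of the subcomplexes $X_*=U_*\oplus dU_*$ and $X_i=\spn\{\psi_i,d\psi_i\}$, and
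\begin{equation}\label{eq:stable1d}
\Big\|y_*+\sum_{i\in I}y_i\Big\|_{L^2}^2\eqsim\|y_*\|_{L^2}^2+\sum_{i\in I}\|y_i\|_{L^2}^2,\qquad\forall y_*\in X_*,\ y_i\in X_i.
\end{equation}
Moreover, $X$ has a basis adapted to this splitting that consists of $x$, $1-x$, functions vanishing at both endpoints, and $1$-forms. The map from coefficients in this basis to nodal values and integrals over the grid intervals costs $O(m)$ operations, and so does its transpose.
\end{lemma}

\begin{proof}
For $\ell\ge2$, number the nodes of $U_\ell$ by $0,\dots,2^\ell$. For odd $i$, we define $\psi_{\ell,i}\in U_\ell$ by its nonzero nodal values, following \cite{CQ}. For $3\le i\le2^\ell-3$, these are $(1,-6,10,-6,1)$ at the nodes $i-2,\dots,i+2$. For $i=1$, they are $(-12,11,-6,1)$ at the nodes $0,\dots,3$, and $\psi_{\ell,2^\ell-1}$ is the mirror image of $\psi_{\ell,1}$.

Up to a common factor, multiplying these vectors by the mass matrix gives
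\[
(1,-2,-13,28,-13,-2,1)\qquad\text{and}\qquad(-13,26,-12,-2,1),
\]
at the nodes $i-3,\dots,i+3$ and $0,\dots,4$, respectively. The hat functions of $U_{\ell-1}$ have the values $(\frac12,1,\frac12)$ around an even node, truncated at the endpoints. Hence $\psi_{\ell,i}\perp U_{\ell-1}$.

The values of the $\psi_{\ell,i}$ at the odd nodes form a symmetric tridiagonal matrix with diagonal entries at least $10$ and off-diagonal entries $1$. Its eigenvalues are at least $8$. Together with the bounded overlap of the supports, this gives
\[
\Big\|\sum_ic_i\psi_{\ell,i}\Big\|_{L^2}^2\eqsim2^{-\ell}\sum_ic_i^2 .
\]
Counting dimensions, the $\psi_{\ell,i}$ form a basis of the orthogonal complement of $U_{\ell-1}$ in $U_\ell$. For $u=u_1+\sum_{\ell,i}c_{\ell,i}\psi_{\ell,i}$ with $u_1\in U_1$, orthogonality and \eqref{eq:BY} now yield
\begin{equation}\label{eq:wavelet}
\|u\|_{L^2}^2\eqsim\|u_1\|_{L^2}^2+\sum_{\ell,i}2^{-\ell}c_{\ell,i}^2,\qquad
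\|u\|_{H^1}^2\eqsim\|u_1\|_{L^2}^2+\sum_{\ell,i}2^{\ell}c_{\ell,i}^2 .
\end{equation}

Let $U_*$ be spanned by $U_1$ and the two boundary wavelets of each level, and let $I$ enumerate the remaining wavelets. Applying \eqref{eq:wavelet} to $u$ and to each of its components shows that the splitting of $U_L$ is stable in $L^2$ and in $H^1$. The former is \eqref{eq:stable1d} for $0$-forms. Every $1$-form is $du$ for a unique $u$ of mean zero. All components of this $u$ have mean zero, because the wavelets do. Their $H^1$ norms are thus equivalent to the $L^2$ norms of their derivatives, which proves \eqref{eq:stable1d} for $1$-forms and the directness of the sum.

As a basis of $U_*$, we take $x$, $1-x$, the hat function of the midpoint in $U_1$, and the functions $\psi_{\ell,1}+12(1-x)$ and $\psi_{\ell,2^\ell-1}+12x$. We add the $\psi_i$. As $1$-forms, we take the differentials of all these functions except $1-x$. Nodal values are obtained by refining from level to level, in $\sum_\ell O(2^\ell)=O(m)$ operations. The integrals of a $1$-form are differences of the nodal values of its primitive. Reversing these steps applies the transpose.
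\end{proof}

\subsection{A splitting of the auxiliary complex}

Let $\mathcal V$ be the ordered set of vertices of $\mathcal K$, and identify each face with its set of vertices. We set
\[
\hat F:=\big\{x\in[0,1]^{\mathcal V}:\ \max_wx_w=1,\ x_w=0\text{ for }w\notin F\big\},\qquad \hat\Omega:=\bigcup_F\hat F .
\]
The set $\hat F$ is a union of $\dim F+1$ unit cubes of dimension $\dim F$, and $\hat\Omega$ is a cubical complex \cite[Ch.~4]{BP}. By a \emph{cube} $Q$ we mean any face of $[0,1]^{\mathcal V}$ contained in $\hat\Omega$. We write $Z(Q)\subset\mathcal V$ for the set of coordinates that vary on $Q$.

Denoting the barycenter of a face $G$ by $b(G)$, we define
\[
\Phi(x):=\int_0^1b(\{w:x_w\ge t\})\,dt .
\]
The map $\Phi$ is affine on each simplex of $\hat F$ on which the order of the coordinates is fixed, and it maps these simplices onto those of the barycentric subdivision of $F$. It is therefore a piecewise affine homeomorphism $\hat\Omega\to\overline\Omega$ with $\Phi(\hat F)=F$. In barycentric coordinates, its restriction to $\hat F$ depends only on $\dim F$. We identify forms on $\hat\Omega$ and on $\Omega$ through $\Phi$, so that
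\begin{equation}\label{eq:metric}
\|\hat u\|_{L^2(\hat F)}\eqsim|\hat u|_F .
\end{equation}

On a cube $Q$, let $X(Q)=\bigotimes_{w\in Z(Q)}X$. This is the complex of lowest-order tensor product forms on the uniform grid of width $m^{-1}$, see \cite{ABB}. The auxiliary complex $\hat V^\bullet$ consists of all families of forms in $X(Q)$ that are compatible under traces and vanish on $\Gamma$. Its degrees of freedom are the integrals over the grid cells of the corresponding dimension.

A \emph{label} $\iota$ consists of a set $Z\subset\mathcal V$ and an index $i_w\in I$ for each $w\in Z$. If $Z\subset Z(Q)$, we let $X_\iota(Q)\subset X(Q)$ be the tensor product with the factor $X_{i_w}$ for $w\in Z$ and the factor $X_*$ for $w\in Z(Q)\setminus Z$. Otherwise, we set $X_\iota(Q)=\{0\}$. Let $\hat V_\iota$ consist of the forms in $\hat V$ that lie in $X_\iota(Q)$ on every cube $Q$. We call $\hat V_\iota$ a \emph{block}, and the block with $Z=\emptyset$ the \emph{coarse block}.

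\begin{lemma}\label{lem:splitting}
The complex $\hat V$ is the direct sum of the subcomplexes $\hat V_\iota$. For every face $F$,
\begin{equation}\label{eq:stable}
\Big|\sum_\iota\hat u_\iota\Big|_F^2\eqsim\sum_\iota|\hat u_\iota|_F^2,\qquad\forall\hat u_\iota\in\hat V_\iota^j .
\end{equation}
The coarse block has dimension $O(N_HL^n)$. For $1\le s\le n$, there are $O(N_Hm^s)$ nonzero blocks with $|Z|=s$, each of dimension $O(L^{n-s})$, and all other blocks vanish. There is a basis adapted to the splitting for which the map from coefficients to degrees of freedom, and its transpose, cost $O(N)$ operations.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:interval} gives $X(Q)=\bigoplus_\iota X_\iota(Q)$, and each summand is invariant under $d$. We claim that the trace onto a facet $Q'$ of $Q$ maps $X_\iota(Q)$ into $X_\iota(Q')$. Suppose that $Z\subset Z(Q)$, and let $Q'$ be given by $x_w=0$ or $x_w=1$. If $w\in Z$, the trace is zero, since $\psi_{i_w}$ vanishes at both endpoints and $dx_w$ has zero trace. If $w\notin Z$, the trace replaces one factor $X_*$ by a scalar. This proves the claim. The components of a compatible family are therefore compatible, and they vanish on each cube on which the family does. Hence $\hat V=\bigoplus_\iota\hat V_\iota$.

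Let $M$ be the Gram matrix of $X$ in the basis of Lemma~\ref{lem:interval}, and let $M_0$ be its block diagonal part for the splitting. By \eqref{eq:stable1d}, we have $C^{-1}M_0\le M\le CM_0$. Such inequalities between SPD matrices are preserved by tensor products, so
\[
C^{-t}M_0^{\otimes t}\le M^{\otimes t}\le C^tM_0^{\otimes t},\qquad 0\le t\le n.
\]
This is the stability of the splitting in $L^2(Q)$ for $\dim Q=t$. Summing over the cubes of dimension $\dim F$ in $\hat F$ and using \eqref{eq:metric} gives \eqref{eq:stable}.

A block with $Z\ne\emptyset$ is nonzero only if $Z$ is a face of $\mathcal K$ with at most $n$ vertices. It is then supported in the $O(1)$ cells containing that face. Since $\dim X_*=4L+1$ and $\dim X_i=2$, the stated counts follow.

To obtain the basis, take on each cube $Q$ outside $\Gamma$ the products of one-dimensional basis elements other than $x$ and $1-x$. These have zero trace on $\partial Q$. Extend them to each cube $Q''\supset Q$ by multiplying, for every $w\in Z(Q'')\setminus Z(Q)$, by whichever of $x_w$ and $1-x_w$ equals one on $Q$. Extend them by zero to all other cubes. Each resulting form lies in one block, and on each cube these forms restrict to the tensor product basis. The degrees of freedom are thus computed on each $n$-cube by applying the one-dimensional transform in each direction, at cost $O(m^n)$. A shared degree of freedom is read from one fixed cube that contains it.
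\end{proof}

\subsection{Transfer to the finite element complex}

The grid on $\hat\Omega$ and the mesh $\mathcal T$ are unrelated, except that they have comparable widths and both resolve every face $F$. This suffices to pass between them without mixing different faces.

\begin{lemma}\label{lem:transfer}
There are linear maps $\Pi:\hat V^j\to V^j$ and $\hat\Pi:V^j\to\hat V^j$ that commute with $d$, and linear maps $R:V^j\to V^{j-1}$, such that
\begin{equation}\label{eq:homotopy}
u=\Pi\hat\Pi u+dRu+Rdu,\qquad\forall u\in V^j,
\end{equation}
and, for every face $F$,
\begin{equation}\label{eq:transfer}
|\Pi\hat u|_F\lesssim|\hat u|_F,\qquad|\hat\Pi u|_F\lesssim|u|_F,\qquad|Ru|_F\lesssim m^{-1}|u|_F .
\end{equation}
The matrix of $\Pi$ has $O(N)$ nonzero entries and is computed in $O(N)$ operations.
\end{lemma}

\begin{proof}
By \eqref{eq:transfer}, the maps will preserve vanishing traces, so we may assume that $\Gamma=\emptyset$. All forms below are piecewise polynomial with matching traces. They can be integrated over piecewise affine chains, and Stokes' theorem applies.

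\emph{Step 1: interpolation.} Let $W\subset V$ be the Whitney forms on $\mathcal T$. Let $\hat\varphi_e$ be the basis of $\hat V$ dual to the integrals over the grid cells $e$. For a $j$-form $v$, we set
\[
\mathcal Iv:=\sum_T\Big(\int_Tv\Big)\varphi_T,\qquad \hat{\mathcal I}v:=\sum_e\Big(\int_ev\Big)\hat\varphi_e ,
\]
where $T$ and $e$ have dimension $j$. Both operators commute with $d$. We define $\Pi:=\mathcal I|_{\hat V}$ and $\hat\Pi:=\hat{\mathcal I}\mathcal I|_V$.

Only simplices $T\subset F$ contribute to $|\Pi\hat u|_F$. Such a simplex has measure $O(m^{-j})$ and is covered by $O(1)$ grid cells $e\subset F$ of dimension $\dim F$. The inverse estimate on these cells gives
\[
\Big|\int_T\hat u\Big|^2\lesssim m^{\dim F-2j}\sum_{e}\|\hat u\|_{L^2(e)}^2 .
\]
Each cell occurs for $O(1)$ simplices, so Lemma~\ref{lem:local} yields $|\Pi\hat u|_F\lesssim|\hat u|_F$. The same argument bounds $\mathcal I$ on $V$ and $\hat{\mathcal I}$ on $W$, and hence $\hat\Pi$.

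The grid cells that meet $T$ are found from the barycentric coordinates of $T$ and the formula for $\Phi$. Each entry $\int_T\hat\varphi_e$ is a sum of $O(1)$ integrals of polynomials over polytopes of bounded complexity. This proves the last assertion of the lemma.

\emph{Step 2: a homotopy on the Whitney forms.} We use the method of acyclic carriers. For a piecewise affine $j$-chain $z$, let
\[
\rho z:=\sum_T\Big(\int_z\varphi_T\Big)T,\qquad\hat\rho z:=\sum_e\Big(\int_z\hat\varphi_e\Big)e .
\]
These maps commute with $\partial$, and they preserve the sum of the coefficients of a $0$-chain. The map $\rho$ is the identity on chains of $\mathcal T$. If $z$ is a simplex or a grid cell of diameter $O(m^{-1})$ in a face $F$, then $\rho z$ and $\hat\rho z$ have $O(1)$ terms with bounded coefficients. All these terms lie in $F$, within distance $O(m^{-1})$ of $z$. With $\theta:=\rho\hat\rho$, we have
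\begin{equation}\label{eq:dual}
\int_T\mathcal I\hat{\mathcal I}w=\int_{\theta T}w,\qquad\forall w\in W .
\end{equation}

Let $F(T)$ be the smallest face of $\mathcal K$ containing $T$. We call a chain of $\mathcal T$ \emph{near $T$} if it has bounded coefficients and lies in $F(T)$, within distance $O(m^{-1})$ of $T$. Thus $\theta T$ is near $T$. By induction on $j=\dim T$, we construct $(j+1)$-chains $\eta T$ near $T$ such that
\begin{equation}\label{eq:chain}
\partial\eta T+\eta\partial T=T-\theta T .
\end{equation}

Set $z:=T-\theta T-\eta\partial T$, omitting the last term if $j=0$. For $j\ge1$, the induction hypothesis gives $\partial z=0$. For $j=0$, the coefficients of $z$ sum to zero. The chain $z$ is near $T$, because $F(T')\subset F(T)$ for every facet $T'$ of $T$. Let $z'$ be the cone over $z$ with apex at a vertex of $T$, so that $\partial z'=z$. Since $F(T)$ is convex, $z'$ consists of $O(1)$ possibly degenerate simplices of diameter $O(m^{-1})$ in $F(T)$. Hence $\eta T:=\rho z'$ is near $T$, and $\partial\eta T=\rho z=z$, which is \eqref{eq:chain}. The induction has at most $n+1$ steps, so the constants remain bounded.

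Define $R_0:W^{j+1}\to W^j$ by $\int_TR_0w=\int_{\eta T}w$. By \eqref{eq:dual}, \eqref{eq:chain} and Stokes' theorem,
\begin{equation}\label{eq:R0}
w-\mathcal I\hat{\mathcal I}w=dR_0w+R_0dw,\qquad\forall w\in W .
\end{equation}
For $T\subset F$, the coefficient of $R_0w$ at $T$ is a bounded combination of nearby coefficients of $w$ in $F$. By Lemma~\ref{lem:local}, the norms of the Whitney forms of degree $j$ are smaller than those of degree $j+1$ by a factor $\eqsim m^{-1}$. Hence $|R_0w|_F\lesssim m^{-1}|w|_F$.

\emph{Step 3: higher order.} Dupont \cite[Ch.~2]{Dupont} constructed an operator $S$ with $v-\mathcal Iv=dSv+Sdv$ for all forms $v$ that are smooth on each simplex and have matching traces. On each ordered simplex, $Sv$ is given by an affine invariant formula in the trace of $v$, and $S$ commutes with traces. Let $\pi$ be the canonical interpolation onto $V$, which commutes with $d$ and with traces \cite[Sec.~5]{AFW06}. Then $R_1:=\pi S$ satisfies
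\begin{equation}\label{eq:R1}
u-\mathcal Iu=dR_1u+R_1du,\qquad\forall u\in V .
\end{equation}
Scaling from the reference simplex gives $|R_1u|_F\lesssim m^{-1}|u|_F$. Adding \eqref{eq:R1} to \eqref{eq:R0} with $w=\mathcal Iu$ proves the lemma with $R:=R_1+R_0\mathcal I$.
\end{proof}

\subsection{A norm-equivalent preconditioner}

We equip $\hat V^j$ with the inner product
\[
[\hat u,\hat v]_j:=\sum_F\omega_F^j(\hat u,\hat v)_{L^2(\hat F)} .
\]
Let $\hat A_{j,\iota}$ be the SPD matrix of $\tau[\cdot,\cdot]_j+[d\,\cdot,d\,\cdot]_{j+1}$ on $\hat V_\iota^j$, and let $E_\iota$ be the inclusion of this block in $\hat V^j$. Writing $\|u\|_A^2=\langle A_ju,u\rangle$, we define
\begin{equation}\label{eq:B}
B_j:=\sum_i\frac{\phi_i\phi_i^T}{\|\phi_i\|_A^2}+\sum_l\frac{(d\phi_l')(d\phi_l')^T}{\|d\phi_l'\|_A^2}
+\Pi\Big(\sum_\iota E_\iota\hat A_{j,\iota}^{-1}E_\iota^T\Big)\Pi^T .
\end{equation}
Here $\phi_i$ runs through the basis of $V^j$, and $\phi_l'$ through the basis functions of $V^{j-1}$ with $d\phi_l'\neq0$. The first two terms are Jacobi smoothers. The maps $\hat\Pi$ and $R$ occur only in the analysis.

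\begin{lemma}\label{lem:riesz}
Under Assumption~\ref{ass:mesh}, we have $B_j\eqsim A_j^{-1}$ for $0\le j\le n$, all weights in \eqref{eq:inner} and all $\tau>0$.
\end{lemma}

\begin{proof}
Let $\|\hat u\|_{\hat A}^2=\tau[\hat u,\hat u]_j+[d\hat u,d\hat u]_{j+1}$. Since the blocks are subcomplexes, $d\hat u_\iota$ is the component of $d\hat u$ in $\hat V_\iota$. We multiply the squared estimates of Lemmas~\ref{lem:splitting} and~\ref{lem:transfer} by $\tau\omega_F^j$ in degree $j$ and by $\omega_F^{j+1}$ in degree $j+1$, and sum over $F$. With \eqref{eq:omega} and \eqref{eq:metric}, this gives
\begin{equation}\label{eq:weighted}
\|\hat u\|_{\hat A}^2\eqsim\sum_\iota\|\hat u_\iota\|_{\hat A}^2,\qquad
\|\Pi\hat u\|_A\lesssim\|\hat u\|_{\hat A},\qquad
\|\hat\Pi u\|_{\hat A}\lesssim\|u\|_A .
\end{equation}
By Lemma~\ref{lem:additive}, $\langle B_j^{-1}u,u\rangle$ is the minimum of
\[
\mathcal E:=\sum_ix_i^2\|\phi_i\|_A^2+\sum_ly_l^2\|d\phi_l'\|_A^2+\sum_\iota\|\hat u_\iota\|_{\hat A}^2
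\]
over all decompositions $u=\sum_ix_i\phi_i+\sum_ly_ld\phi_l'+\Pi\sum_\iota\hat u_\iota$. Lemma~\ref{lem:local} and \eqref{eq:weighted} show that $\|u\|_A^2\lesssim\mathcal E$ for every such decomposition.

For the converse, we use the decomposition \eqref{eq:homotopy}. Let the $x_i$ be the coefficients of $Rdu$, the $y_l$ those of $Ru$, and the $\hat u_\iota$ the components of $\hat\Pi u$. The third sum in $\mathcal E$ is $\lesssim\|u\|_A^2$ by \eqref{eq:weighted}. For the first sum, Lemma~\ref{lem:local} and \eqref{eq:transfer} give
\begin{align*}
\sum_ix_i^2\|\phi_i\|_A^2&\lesssim\sum_F(\tau\omega_F^j+m^2\omega_F^{j+1})|Rdu|_F^2\\
&\lesssim\sum_F(m^{-2}\tau\omega_F^j+\omega_F^{j+1})|du|_F^2\\
&\lesssim\sum_F\big(\tau\omega_F^j|u|_F^2+\omega_F^{j+1}|du|_F^2\big)\eqsim\|u\|_A^2 .
\end{align*}
For the second sum, we use $dd\phi_l'=0$ to obtain
\[
\sum_ly_l^2\|d\phi_l'\|_A^2\lesssim\sum_F\tau\omega_F^jm^2|Ru|_F^2\lesssim\sum_F\tau\omega_F^j|u|_F^2\lesssim\|u\|_A^2 .
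\]
Hence $\langle B_j^{-1}u,u\rangle\eqsim\|u\|_A^2$.
\end{proof}

\subsection{Choosing the shift}

The splitting also provides an admissible shift without any knowledge of the Poincar\'e constants. Let $j<n$. In each block, use Gaussian elimination to select basis functions $\hat y_1,\dots,\hat y_s\in\hat V_\iota^j$ whose differentials form a basis of $d\hat V_\iota^j$. Let $G_\iota$ be their Gram matrix in $[\cdot,\cdot]_j$, and let $G_\iota'$ be that of their differentials in $[\cdot,\cdot]_{j+1}$. We set
\begin{equation}\label{eq:nu}
\nu_j:=\max_\iota\trace\big((G_\iota')^{-1}G_\iota\big)+\max_{F\subset K}m^{n-\dim F-2}\frac{\omega_F^j}{\omega_K^{j+1}},
\qquad\tau_*:=\frac1{\nu_{k-1}+\nu_k},
\end{equation}
where the trace is zero if $s=0$, and $\nu_n:=0$.

\begin{lemma}\label{lem:shift}
Under Assumption~\ref{ass:mesh}, we have $c_j\lesssim\nu_j$, and thus $\tau_*\lesssim\lambda$.
\end{lemma}

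\begin{proof}
Since $c_n=0$, we may assume that $j<n$. Let $u\in V^j$, and let $\hat b_\iota\in d\hat V_\iota^j$ be the components of $\hat\Pi du=d\hat\Pi u$. Because $G_\iota\le\nu_jG_\iota'$, there are $\hat v_\iota\in\hat V_\iota^j$ with
\[
d\hat v_\iota=\hat b_\iota,\qquad[\hat v_\iota,\hat v_\iota]_j\le\nu_j[\hat b_\iota,\hat b_\iota]_{j+1}.
\]
Set $y:=\Pi\sum_\iota\hat v_\iota+Rdu$. Applying \eqref{eq:homotopy} to $du$ shows that $dy=du$. By \eqref{eq:stable} and \eqref{eq:transfer},
\[
\Big\|\Pi\sum_\iota\hat v_\iota\Big\|_j^2\lesssim\nu_j\sum_\iota[\hat b_\iota,\hat b_\iota]_{j+1}\lesssim\nu_j\|du\|_{j+1}^2 .
\]
For each $F$, choose a cell $K_F\supset F$. Each cell is chosen $O(1)$ times, so \eqref{eq:transfer} and Lemma~\ref{lem:local} give
\[
\|Rdu\|_j^2\lesssim\sum_F\omega_F^jm^{n-\dim F-2}|du|_{K_F}^2\lesssim\nu_j\|du\|_{j+1}^2 .
\]
Thus $c_j\lesssim\nu_j$, and the last claim follows from \eqref{eq:lambda}.
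\end{proof}

Collecting Lemmas~\ref{lem:spectrum}, \ref{lem:riesz} and~\ref{lem:shift}, we arrive at our main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $1\le k\le n$, and let Assumption~\ref{ass:mesh} hold. Consider problem \eqref{eq:problem} on $\mathcal P_r^-\Lambda^\bullet(\mathcal T)$, with zero traces on $\Gamma$ and arbitrary weights in \eqref{eq:inner}. Define the SPD preconditioner
\begin{equation}\label{eq:final}
\mathcal B_\tau:=\begin{bmatrix}B_k&\\&\tau B_{k-1}\end{bmatrix}
\end{equation}
through \eqref{eq:B}. There is a constant $C$, depending only on $n$, $r$ and $\sigma$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\tau>0$, we have $C^{-1}\mathcal P_\tau\le\mathcal B_\tau\le C\mathcal P_\tau$ and $\kappa(\mathcal B_\tau\mathcal A)\le C(1+\tau/\lambda)$.
\item[(b)] For the shift \eqref{eq:nu}, we have $\kappa(\mathcal B_{\tau_*}\mathcal A)\le C$.
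\item[(c)] Let $N_*=N_H(\log_2m)^n$. Computing $\tau_*$ and setting up $\mathcal B_\tau$ take at most $C(N+N_*^3)$ arithmetic operations. One application of $\mathcal B_\tau$ takes at most $C(N+N_*^2)$.
\end{enumerate}
In particular, for a fixed partition $\mathcal K$, both costs are bounded by a multiple of $N$ that is independent of the weights.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:riesz} and \eqref{eq:inexact}, and part (b) from (a) and Lemma~\ref{lem:shift}.

For (c), the smoothers, the matrix $\Pi$ and the change of basis in $\hat V$ cost $O(N)$ operations, by Lemmas~\ref{lem:splitting} and~\ref{lem:transfer}. Each entry of a block matrix is a sum of $O(1)$ products of weights and one-dimensional integrals. The integrals are computed once, in $O(mL^2)=O(N)$ operations. Assembling and factorizing a block, and evaluating its contribution to \eqref{eq:nu}, have at most cubic cost in its dimension. By Lemma~\ref{lem:splitting}, the blocks other than the coarse one require in total
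\[
\sum_{s=1}^nO\big(N_Hm^sL^{3(n-s)}\big)=O(N_Hm^n)=O(N)
\]
operations, since $L^3\lesssim m$. The same bound covers the solves with the factorized blocks. In each of the two degrees, the coarse block has dimension $O(N_*)$, so it costs $O(N_*^3)$ to set up and $O(N_*^2)$ to apply. Finally, $N_*^3\lesssim N_H^2N$, which gives the last assertion.
\end{proof}

By (b), MINRES reduces the $\mathcal B_{\tau_*}$-norm of the residual of a solvable system by a factor $\varepsilon\le1/2$ in $O(\log(1/\varepsilon))$ iterations. No basis of the harmonic forms is needed.

The theorem also covers variable tensor coefficients that lie between $a_F^j$ and $\Lambda a_F^j$ on each face. Such coefficients change $A_j$ and $\lambda$ by at most a factor $\Lambda$. The preconditioner built from the constants $a_F^j$ therefore satisfies (b) with $C\Lambda^2$ in place of $C$.

\section{Examples}
\label{sec:examples}

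We compare Theorem~\ref{thm:main} with \eqref{eq:source} in two settings. Both are treated analytically, and we report no computations. In both, $\Gamma=\emptyset$, $a_K^k=a_K^{k+1}=1$, and the only other weights are $a_K^{k-1}=\alpha|_K$. Let $c_j^P$ denote the unweighted discrete Poincar\'e constants.

\subsection{Test case 1: a homogeneous medium}

For constant $\alpha$, we have $c_{k-1}=\alpha c_{k-1}^P$ and $c_k=c_k^P$. Lemma~\ref{lem:spectrum} then identifies the constant in \cite[Thm.~4.4]{BKLL} as
\[
\kappa(\mathcal P\mathcal A)=1+\frac{\max\{\alpha c_{k-1}^P,\,c_k^P\}}{1+\alpha}.
\]
For $k=n$, this tends to one as $\alpha\to0$, in agreement with the two iterations typically observed there for small $\alpha$. For fixed $\alpha$, it is unbounded under dilation of the domain. Theorem~\ref{thm:main}(a) with $\tau=(1+\alpha)^{-1}$ replaces the direct solves in \eqref{eq:source} by a spectrally equivalent operator, and part (b) removes the dependence on the domain.

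\subsection{Test case 2: a permeable inclusion}

Let $k=n$ and $r=1$. Let $D$ be a union of closed cells contained in the interior of $\Omega$, and let $\alpha=1$ on $D$ and $\alpha=a\ge1$ elsewhere. Inserting this function pointwise in \eqref{eq:source} gives the norms
\[
\|v\|_V^2=((1+\alpha)^{-1}v,v)_\Omega,\qquad
\|q\|_Q^2=(\alpha q,q)_\Omega+((1+\alpha)\divergence q,\divergence q)_\Omega .
\]
Let $u$ be the indicator function of $D$, so that $\|u\|_V^2=|D|/2$. Let $\chi$ be a smooth function with compact support in $\Omega$ that equals one near $D$. Since $\int_\Omega\divergence(\chi q)=0$,
\[
|(u,\divergence q)_\Omega|=\Big|\int_{\Omega\setminus D}\chi\divergence q+\nabla\chi\cdot q\Big|\le C_\chi\,a^{-1/2}\|q\|_Q .
\]
Testing with $(u,0)$ shows that the preconditioned matrix, which is invertible, has an eigenvalue of modulus at most a multiple of $a^{-1/2}$. Divergence-free fields give the eigenvalue $-1$. The condition number thus grows at least like $\sqrt a$ on every mesh, even with exact solves.

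In contrast, $c_{k-1}\le(\max\alpha)c_{k-1}^P$ for every piecewise constant $\alpha$ and every $k$. Theorem~\ref{thm:main}(a) with the scalar shift $\tau=(1+\max\alpha)^{-1}$ therefore gives
\[
\kappa(\mathcal B_\tau\mathcal A)\le C\big(1+\max\{c_{k-1}^P,c_k^P\}\big)
\]
for inclusions, checkerboards and all other arrangements of the materials.

\section{Conclusion}
\label{sec:conclusion}

We have extended the parameter-robust preconditioner of \cite{BKLL} to finite element Hodge Laplace problems with arbitrary coefficient jumps across a simplicial partition, in all dimensions $n\ge2$ and all form degrees. Under Assumption~\ref{ass:mesh}, the condition number is independent of the coefficients, the mesh size and the domain, and the cost is linear for a fixed partition. The same holds for each weighted Riesz map on its own, by Lemma~\ref{lem:riesz}.

Several questions remain open. Our constants depend on the polynomial degree and grow with the dimension, and the analysis does not cover local refinement inside a cell. The coarse block is solved directly, which dominates the cost when the partition is nearly as fine as the mesh. Finally, we have not studied rounding errors, which may matter when the contrast is very large or the shift is very small.

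\end{document}
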